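\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Additive models with dependent predictors]
{Additive models in high dimensions with dependent predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error of approximating a function of $n$ dependent variables by
sums of functions of fewer than $r$ variables each. Suppose the distribution
is $\kappa$-strongly log-concave, or satisfies Helffer's spectral condition
with constant $\kappa$. Then the mean squared error is at most
$\kappa^{-m}\binom rm^{-1}$ times the expected sum of squares of the mixed
derivatives of order $m$, for all $1\le m\le r\le n$. The constant is sharp
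and does not involve the dimension, and no variable is differentiated twice.
A version for binary predictors and several examples are given.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the accuracy of additive models whose predictor variables
are dependent. Let $x=(x_1,\dots,x_n)$ have distribution $P$. We approximate
a function $f\in L_2(P)$ by functions
\[
 f_{\mathrm{add}}(x)=\sum_{|S|<r}f_S(x_S),
\]
where $S$ runs over subsets of $\{1,\dots,n\}$ and $x_S=(x_i)_{i\in S}$.
Let $L_{2,r-1}$ be the closure of the set of such sums with square integrable
terms, and let $R_rf$ be the component of $f$ orthogonal to $L_{2,r-1}$.
Smoothness is measured by the mixed derivatives
$\partial_S=\prod_{i\in S}\partial_i$, through
\[
 \En_m(f)=\sum_{|S|=m}E\big((\partial_Sf)^2\big)
 \quad\le\quad
 |f|_m^2=\sup_x\sum_{|S|=m}(\partial_Sf(x))^2 .
\]

The main theorem of Hegland and Pestov \cite[Theorem 3.3]{HP} is the estimate
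$E((R_mf)^2)\le\gamma^m|f|_m^2$ for independent variables, with $\gamma$
determined by the marginals. For dependent variables they multiply the bound
by $\norm{dP/dP^\otimes}_\infty$, where $P^\otimes$ is the product of the
marginals \cite[Theorem 3.4]{HP}. Even for weak dependence this factor can be
exponential in $n$, or infinite.

We show that no such factor is needed for two large classes of distributions.
The first consists of weakly coupled, possibly non-log-concave, densities on
products of intervals. The second consists of all strongly log-concave
densities. Each class is defined by a lower bound $\kappa>0$ on a Hessian-type
matrix (Section \ref{guide}), and for each we prove
\begin{equation}\label{main}
 E\big((R_rf)^2\big)\le\frac{\En_m(f)}{\kappa^m\binom rm},
 \qquad 1\le m\le r\le n .
\end{equation}
This is Theorem \ref{error} in Section \ref{best}, where the result is also
extended to binary predictors. The case $r=m$ is a bound of the
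Hegland--Pestov form with $\gamma=1/\kappa$. For $r>m$ it shows how much is
gained by admitting more interactions at fixed smoothness.

The examples in Section \ref{examples} show that equality occurs in
\eqref{main} for all $m$ and $r$, also with dependent variables. They show too
that the numerical values of $\gamma$ in \cite{HP} need correction. For the
uniform distribution on $[-1,1]^n$, the best constant in front of $|f|_m^2$
valid for all $n$ is the one given by \eqref{main}, namely $(4/\pi^2)^m$, and
not $3^{-m}$.

Several special cases of \eqref{main} are known. For independent variables it
follows from the orthogonal decomposition of \cite{ES} and one-dimensional
Poincar\'e inequalities; see \cite{RFIK,Owen} for bounds of this kind. ANOVA
decompositions for dependent variables have been studied extensively
\cite{Stone,Hooker,FBGL}, but their terms are not mutually orthogonal, and
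that argument is not available. The case $m=r=1$ is the Poincar\'e inequality
of Helffer \cite{Hel,Led} for the first class and of Brascamp and Lieb
\cite{BL} for the second. For the second class, the case $m=1$ with arbitrary
$r$ follows from a recent theorem of Bizeul and Klartag \cite{BiK}, who use
the heat flow to obtain it with polynomials of degree less than $r$. For binary
variables, Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} prove
first order inequalities of the same type, up to constants, under other
high-temperature hypotheses. To our knowledge, \eqref{main} for dependent
variables is new when $m\ge2$, and for the first class it is new whenever
$r\ge2$.

The closest precedent for the proof is in the work of Balasubramanian and
Kasiviswanathan on the Kannan--Lov\'asz--Simonovits conjecture. They show, by
a Hodge decomposition, that the Bochner inequality for a strongly convex
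potential survives projection onto curl-free symmetric tensor fields, with no
loss in the order of the tensor \cite[Lemma 4.1]{BaK}. The idea of seeking such
an estimate and iterating it over the order is theirs. Their tensors contain
all derivatives of a given order. Theorem \ref{solve} below is a counterpart
for mixed derivatives alone. It is proved by a penalty argument which does not
require convexity.

\section{Guiding observations\label{guide}}

\subsection{The cost of comparing with a product}
Let $x$ consist of $n/2$ independent copies of a dependent pair. Then
$\norm{dP/dP^\otimes}_\infty=c^{n/2}$, where $c>1$ is the same quantity for one
pair. For a correlated normal pair $c=\infty$. The scaling proposed in
\cite{HP} is $|f|_m^2\le L_m^2/n^m$, and the resulting rate $n^{-m}$ is wiped
out by such a factor. Dependence should therefore be measured by a quantity
which does not accumulate over independent groups of variables. The least
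eigenvalue of a matrix of pairwise couplings has this property.

\subsection{Mixed derivatives and polynomials}
A polynomial of degree less than $r$ lies in $L_{2,r-1}$, so polynomial
approximation gives some information about additive models. For $m\ge2$ it
cannot give \eqref{main}: the function $\sin x_1$ has $\En_m=0$ and is not a
polynomial. The quantity $\En_m(f)$ does not control derivatives such as
$\partial_1^2f$, and these must be kept out of the estimates. In the
integration by parts formula used below, repeated derivatives arise only from
the diagonal terms. We spend those terms entirely on the constant $\kappa$,
and show that the others suffice to carry an induction on the order.

\subsection{Our assumptions}
Let $\kappa>0$, and let $P$ have density $p$ and support $\Omega$. We assume
one of the following.

\smallskip\noindent
{\bf (A1)} \emph{Weak coupling.} The set $\Omega=I_1\times\dots\times I_n$ is
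a product of closed intervals, bounded or not, and $p=e^{-V}$ on $\Omega$ with
$V\in C^2(\Omega)$. For each $a$, the conditional distribution of $x_a$ given
the remaining variables $x_{-a}$ satisfies
\[
 \lambda_a(x_{-a})\var(h(x_a)\mid x_{-a})\le E(h'(x_a)^2\mid x_{-a})
\]
for all bounded smooth $h$, with $\lambda_a$ measurable. At every point, the
symmetric matrix with diagonal entries $\lambda_a$ and off-diagonal entries
$\partial_a\partial_cV$ has all eigenvalues at least $\kappa$.

\smallskip\noindent
{\bf (A2)} \emph{Strong log-concavity.} One has
$p(x)=\exp(-\kappa|x|^2/2-W(x))$, where $W\colon\R^n\to(-\infty,+\infty]$ is
convex.

\smallskip
Condition (A1) is Helffer's criterion \cite{Hel,Led}. For independent variables
it holds with $\kappa$ equal to the least spectral gap of a marginal.
Condition (A2) allows arbitrarily strong correlations and arbitrary convex
constraints on the predictors, so $P$ need not be equivalent to $P^\otimes$.

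Of the function $f$ we require only that the weak derivatives $\partial_Sf$,
$0\le|S|\le m$, taken in the interior of $\Omega$, belong to $L_2(P)$.

\section{Best approximations under dependence\label{best}}

\subsection{Fields of mixed derivatives\label{fields}}
Call $P$ \emph{regular} if it satisfies (A1), or satisfies (A2) with $W$ finite
and smooth. In both cases $\Omega$ is a product of closed intervals $I_a$ and
$p=e^{-V}$ with $V\in C^2(\Omega)$. In this subsection $P$ is regular. An
\emph{$a$-face} is a hyperplane on which $x_a$ equals a finite endpoint of
$I_a$. We write $\delta_a=-\partial_a+\partial_aV$ for the formal adjoint of
$\partial_a$, and abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ to $S+a$ and
$S-a$. Sums over $a\ne c$ run over ordered pairs.

The constant $\kappa$ enters only through the following form of Bochner's
inequality. The computation is the standard one, as in \cite{Hel,Led}.

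\begin{theorem}\label{bochner}
Let $z_1,\dots,z_n\in C_c^\infty(\R^n)$, with $z_a=0$ on the $a$-faces. Then
\[
 E\Big(\Big(\sum_a\delta_az_a\Big)^2\Big)\ge
 \sum_{a\ne c}E(\partial_cz_a\,\partial_az_c)+\kappa\sum_aE(z_a^2).
\]
\end{theorem}

\begin{proof}
We have $\partial_a\delta_c=\delta_c\partial_a+\partial_a\partial_cV$. For
$a\ne c$, the function $z_a$ vanishes on the $a$-faces and $\partial_az_c$
vanishes on the $c$-faces. Two integrations by parts give
\begin{equation}\label{parts}
 E(\delta_az_a\,\delta_cz_c)=E(\partial_cz_a\,\partial_az_c)
 +E(z_az_c\,\partial_a\partial_cV).
\end{equation}
Under (A2) there are no faces and \eqref{parts} also holds for $a=c$. Sum over
$a,c$, discard the terms $E((\partial_az_a)^2)$, and use
$\nabla^2V\ge\kappa I$.

Under (A1), fix $x_{-a}$ and let $h$ be the primitive of $z_a$ in $x_a$ with
conditional mean zero. In $L_2$ of the conditional distribution,
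\[
 \norm{z_a}^2=\langle\delta_az_a,h\rangle
 \le\lambda_a^{-1/2}\norm{\delta_az_a}\,\norm{z_a}.
\]
Hence $E((\delta_az_a)^2)\ge E(\lambda_az_a^2)$. Add these inequalities to the
identities \eqref{parts} for $a\ne c$ and use the eigenvalue bound.
\end{proof}

For $0\le k\le n$ we use two Hilbert spaces of arrays with entries in $L_2(P)$,
\[
 H_k=\{u=(u_S)_{|S|=k}\},\qquad
 \widehat H_k=\{Z=(Z_{a;S})_{|S|=k,\ a\notin S}\}.
\]
Here $|\cdot|$ is the pointwise Euclidean norm of an array and
$\norm\cdot^2=E(|\cdot|^2)$. The spaces $\widehat H_n$ and $H_{n+1}$ are zero.
Define $G\colon H_k\to\widehat H_k$ by
\[
 (Gu)_{a;S}=\partial_au_S\qquad(a\notin S)
\]
on the domain $\Dom_k$ where these weak derivatives lie in $L_2(P)$. This
operator is closed and densely defined. Define also
$J\colon H_{k+1}\to\widehat H_k$ and $A\colon\widehat H_k\to H_{k+1}$ by
\[
 (Jw)_{a;S}=w_{S+a},\qquad (AZ)_T=\frac1{k+1}\sum_{a\in T}Z_{a;T-a}.
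\]
Then $J^*=(k+1)A$ and $AJ=I$. So $\norm{Jw}^2=(k+1)\norm w^2$, and $JA$ is the
orthogonal projection onto the range of $J$.

Call $u\in\Dom_k$ \emph{compatible} if $Gu$ lies in the range of $J$, that is,
if $\partial_au_{T-a}$ is the same for all $a\in T$. We then write $Gu=J(Du)$.
The basic example is $\nabla_kf=(\partial_Sf)_{|S|=k}$, for which
$D\nabla_kf=\nabla_{k+1}f$.

We shall enforce compatibility by letting $t\to\infty$ in the penalty operator
\[
 M_t=I+t(I-JA),\qquad t\ge0.
\]
The first sum on the right in Theorem \ref{bochner} has no sign in general.
The next result shows that it is positive, once summed over $S$, for arrays of
the form $M_tG\eta$, however large $t$ is.

\begin{theorem}\label{algebra}
Let $Q$ be a set of $N\ge2$ elements, and let $y_{ca}=y_{ac}$ be real numbers
given for $a\ne c$ in $Q$. For $t\ge0$ put
\[
 s_c=\frac1{N-1}\sum_{a\in Q-c}y_{ca},\qquad X_{ca}=y_{ca}+t(y_{ca}-s_c).
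\]
Then $|X|\le(1+t)|y|$ and
\[
 \sum_{a\ne c}X_{ca}X_{ac}\ge|y|^2\ge(N-1)|s|^2 .
\]
\end{theorem}

\begin{proof}
Put $h_{ca}=y_{ca}-s_c$. Since $\sum_{a\in Q-c}h_{ca}=0$ for every $c$,
\[
 |y|^2=(N-1)|s|^2+|h|^2,\qquad |X|^2=(N-1)|s|^2+(1+t)^2|h|^2,
\]
and, by the symmetry of $y$,
\[
 \sum_{a\ne c}X_{ca}X_{ac}=|y|^2+2t|h|^2+t^2\sum_{a\ne c}h_{ca}h_{ac}.
\]
It remains to show that the last sum is nonnegative. Let $\bar s$ be the mean
of the $s_a$. From $h_{ca}-h_{ac}=s_a-s_c$ we get
\[
 \sum_{a\ne c}h_{ca}h_{ac}=|h|^2-\frac12\sum_{a\ne c}(s_a-s_c)^2
 =|h|^2-N\sum_a(s_a-\bar s)^2 .
\]
The symmetry of $y$ also gives $\sum_{c\in Q-a}h_{ca}=N(s_a-\bar s)$. By the
Cauchy--Schwarz inequality, $|h|^2\ge\frac{N^2}{N-1}\sum_a(s_a-\bar s)^2$,
which is enough.
\end{proof}

We now combine the two theorems. The operator $G$ does not differentiate
$\eta_S$ in the variables $x_S$, so elliptic regularity is not available, and
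we regularise directly.

\begin{theorem}\label{penalty}
Let $0\le k<n$, $t\ge0$ and $\eta\in\Dom_k$. Suppose that $Z=M_tG\eta$ lies in
the domain of the adjoint $G^*$. Then $w=AG\eta$ belongs to $\Dom_{k+1}$, and
\begin{equation}\label{apriori}
 \norm{G^*Z}^2\ge(k+1)\norm{Gw}^2+\kappa\norm Z^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $(\delta Z)_S=\sum_{a\notin S}\delta_aZ_{a;S}$. Fix $0<\theta<1$ and
$\chi\in C_c^\infty(\R^n)$ with $0\le\chi\le1$.

\emph{Smooth fields.} Suppose first that $\eta$ is any smooth field on $\R^n$
for which every $Z_{a;S}$ vanishes on the $a$-faces. For each $Q$ with
$|Q|=k+2$ put $y^Q_{ca}=\partial_c\partial_a\eta_{Q-a-c}$. Since
$Z_{a;S}=\partial_a\eta_S+t(\partial_a\eta_S-w_{S+a})$, the quantities of
Theorem \ref{algebra} are
\begin{equation}\label{dictionary}
 s^Q_c=\partial_cw_{Q-c},\qquad X^Q_{ca}=\partial_cZ_{a;Q-a-c}.
\end{equation}
For each $S$ apply Theorem \ref{bochner} with $z_a=\chi Z_{a;S}$ for
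$a\notin S$ and $z_a=0$ for $a\in S$, and sum over $S$. Put
$Y^Q_{ca}=Z_{a;Q-a-c}\,\partial_c\chi$. With norms now including the sum over
$Q$, we have $|Y|\le|\nabla\chi||Z|$. By Theorem \ref{algebra}, the terms with
$a\ne c$ add up pointwise to
\begin{align*}
 \sum_Q\sum_{a\ne c}(\chi X^Q_{ca}+Y^Q_{ca})(\chi X^Q_{ac}+Y^Q_{ac})
 &\ge\chi^2|y|^2-2(1+t)\chi|y||Y|-|Y|^2\\
 &\ge(1-\theta)\chi^2|y|^2-C|Y|^2,
\end{align*}
where $C=1+(1+t)^2/\theta$. Since $|y|^2\ge(k+1)|Gw|^2$, we obtain
\begin{equation}\label{local}
 \norm{\delta(\chi Z)}^2+C\norm{\,|\nabla\chi|Z}^2
 \ge(1-\theta)(k+1)\norm{\chi Gw}^2+\kappa\norm{\chi Z}^2 .
\end{equation}

\emph{Reflection.} Now let $\eta$ be as in the statement. The images of
$\Omega$ under repeated reflections in its faces form a locally finite tiling
of $\R^n$. Say that a function on $\R^n$ has \emph{type} $S$ if it is odd under
reflection in the $i$-faces for $i\in S$, and even for $i\notin S$. Extend
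$\eta_S$ to $\R^n$ with type $S$. Extend $\partial_a\eta_S$, $w_{S+a}$ and
$Z_{a;S}$ with type $S+a$.

For $a\notin S$ the extension of $\eta_S$ is even across the $a$-faces. It is
therefore locally absolutely continuous on almost every line in the direction
$a$, and its weak derivative is the extension of $\partial_a\eta_S$. The
operators $A$ and $M_t$ only combine entries with the same set $S+a$. Hence
$Z=M_tG\eta$ and $w=AG\eta$ hold on all of $\R^n$.

Test the definition of $G^*Z$ on the field whose only nonzero entry is
$u_S=\varphi e^V$, where $\varphi\in C_c^\infty(\R^n)$. This gives
\[
 -\int_\Omega\sum_{a\notin S}Z_{a;S}\,\partial_a\varphi\,dx
 =\int_\Omega\Big(\sum_{a\notin S}Z_{a;S}\,\partial_aV-(G^*Z)_S\Big)
 \varphi\,dx .
\]
So $\delta Z=G^*Z$ in $\Omega$, and the vector field $(Z_{a;S})_a$, continued
by zero outside $\Omega$, has locally square integrable divergence on $\R^n$.
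Our extension of $(Z_{a;S})_a$ is a locally finite signed sum of mirror images
of that vector field. Its divergence is thus locally square integrable too.

\emph{Passage to the limit.} Convolve the extended fields with a compactly
supported radial mollifier of width $\e$. This preserves types and commutes
with $G$, $A$, $M_t$ and the divergence. In particular $Z^\e_{a;S}$ vanishes on
the $a$-faces, so \eqref{local} holds for $\eta^\e$. As $\e\to0$, the fields
$w^\e$ and $Z^\e$ and the divergences of $Z^\e$ converge locally in $L_2$. On
bounded subsets of $\Omega$ both $V$ and $\nabla V$ are bounded. Hence the left
side of \eqref{local} converges, and so does $\norm{\chi Z^\e}$. As $\chi$ is
arbitrary, $Gw^\e$ is bounded in $L_2$ on bounded subsets of $\Omega$, and so
converges weakly there to $Gw$. By lower semicontinuity \eqref{local} holds for
$\eta$, with
\[
 (\delta(\chi Z))_S=\chi(G^*Z)_S-\sum_{a\notin S}Z_{a;S}\,\partial_a\chi .
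\]
Finally let $\chi\to1$ pointwise with $\sup|\nabla\chi|\to0$, and then let
$\theta\to0$.
\end{proof}

Letting the penalty grow, we can represent a field of order $k$ by a compatible
field of order $k+1$, with control of one further mixed derivative.

\begin{theorem}\label{solve}
Let $0\le k<n$, and let $v\in H_k$ be orthogonal to $\ker G$. There is a
compatible $w\in\Dom_{k+1}$ such that
\begin{gather}
 \langle v,u\rangle=(k+1)\langle w,Du\rangle
 \quad\text{for all compatible }u\in\Dom_k,\label{weak}\\
 (k+1)\big(\norm{Gw}^2+\kappa\norm w^2\big)\le\norm v^2.\label{gain}
\end{gather}
\end{theorem}

\begin{proof}
Since $I\le M_t\le(1+t)I$, the operator $M_t^{1/2}G$ is closed and densely
defined. So $G^*M_tG$ is self-adjoint with kernel $\ker G$, and its range is
dense in $(\ker G)^\perp$. For $t=1,2,\dots$ choose $\eta_t$ in its domain so
that $v_t=G^*M_tG\eta_t\to v$. Put $w_t=AG\eta_t$. The decomposition
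\[
 Z_t:=M_tG\eta_t=Jw_t+(1+t)(G\eta_t-Jw_t)
\]
has its second term orthogonal to the range of $J$. Theorem \ref{penalty} gives
\[
 (k+1)\big(\norm{Gw_t}^2+\kappa\norm{w_t}^2\big)
 +\kappa(1+t)^2\norm{G\eta_t-Jw_t}^2\le\norm{v_t}^2 .
\]
Along a subsequence, $w_t$ converges weakly in the graph norm to some
$w\in\Dom_{k+1}$, which satisfies \eqref{gain}. Moreover $G\eta_t\to Jw$
weakly. The distributional identity
$\partial_c(G\eta_t)_{a;S}=\partial_a(G\eta_t)_{c;S}$ passes to the limit and
becomes $\partial_cw_{S+a}=\partial_aw_{S+c}$, for all distinct $a,c\notin S$.
Thus $w$ is compatible. For compatible $u$,
\[
 \langle v_t,u\rangle=\langle Z_t,J(Du)\rangle=(k+1)\langle w_t,Du\rangle,
\]
and \eqref{weak} follows in the limit.
\end{proof}

\subsection{Dependent random variables}
Fix $1\le r\le n$. Let $\Sm\subset L_{2,r-1}$ be the span of the smooth
functions which depend on at most $r-1$ variables and are bounded together with
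each of their derivatives. For $u\in H_k$ put
\[
 d_k(u)=\inf_{g\in\Sm}\norm{u-\nabla_kg}.
\]
We descend from $k=r$ to $k=0$, and gain $\kappa$ at every step.

\begin{theorem}\label{step}
Let $P$ be regular and $0\le k\le r$. Every compatible $u\in\Dom_k$ satisfies
\[
 \kappa(r-k)\,d_k(u)^2\le(k+1)\,d_{k+1}(Du)^2 .
\]
\end{theorem}

\begin{proof}
The case $k=r$ is trivial. Let $k<r$ and assume the statement for $k+1$.

We first check that $\ker G\subset H_k$ lies in the closure of $\nabla_k\Sm$.
Since $\Omega$ is a product of intervals, the entry with index $S$ of a field
in $\ker G$ is a function of $x_S$. It can be approximated in $L_2(P)$ by
functions $h\in C_c^\infty(\R^S)$. For such $h$, the function
$g(x)=\int_{\{y\le x_S\}}h(y)\,dy$, with the inequality taken coordinatewise,
belongs to $\Sm$. It has $\partial_Sg=h$, and $\partial_{S'}g=0$ for every
other set $S'$ of size $k$. For $k=0$ the kernel consists of the constants,
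which belong to $\Sm$.

Let $v$ be the component of $u$ orthogonal to $\nabla_k\Sm$, so that
$\norm v=d_k(u)$. Then $v\perp\ker G$, and Theorem \ref{solve} provides a
compatible $w$. Testing \eqref{weak} on $\nabla_kg$ with $g\in\Sm$ shows that
$w\perp\nabla_{k+1}\Sm$. Hence $d_{k+1}(w)=\norm w$, and the induction
hypothesis gives
\[
 \kappa(r-k-1)\norm w^2\le(k+2)\norm{Dw}^2=\norm{Gw}^2 .
\]
With \eqref{gain} this yields $(k+1)\kappa(r-k)\norm w^2\le\norm v^2$. Using
\eqref{weak} and $w\perp\nabla_{k+1}\Sm$ once more,
\[
 \norm v^2=\langle v,u\rangle\le(k+1)\norm w\,d_{k+1}(Du)
 \le\sqrt{\frac{k+1}{\kappa(r-k)}}\;\norm v\,d_{k+1}(Du).\qedhere
\]
\end{proof}

The error bound follows by multiplying these inequalities.

\begin{theorem}\label{error}
Let $P$ satisfy {\rm(A1)} or {\rm(A2)}, let $1\le m\le r\le n$, and suppose
that $\partial_Sf\in L_2(P)$ for $0\le|S|\le m$. Then
\[
 E\big((R_rf)^2\big)\le\frac1{\kappa^m\binom rm}
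 \sum_{|S|=m}E\big((\partial_Sf)^2\big).
\]
In particular, $E((R_mf)^2)\le\kappa^{-m}|f|_m^2$.
\end{theorem}

\begin{proof}
If $P$ is regular, apply Theorem \ref{step} to $\nabla_kf$ for
$k=0,\dots,m-1$. This gives
\begin{equation}\label{regular}
 \inf_{g\in\Sm}E\big((f-g)^2\big)
 \le\norm{\nabla_mf}^2\prod_{k=0}^{m-1}\frac{k+1}{\kappa(r-k)}
 =\frac{\En_m(f)}{\kappa^m\binom rm}.
\end{equation}
It remains to treat (A2) for general $W$. After a change on a null set we may
assume that $W$ is lower semicontinuous.

First let $f\in C_c^\infty(\R^n)$. For large $j$, the function
$\inf_y(W(y)+j|x-y|)$ is finite, convex and $j$-Lipschitz. Mollify it at scale
$j^{-2}$ and subtract $1/j$. We get smooth convex functions $W_j\le W$ which
converge to $W$ pointwise and have a common affine minorant. The weights
$p_j=\exp(-\kappa|x|^2/2-W_j)$ satisfy $p_j\ge p$ and converge to $p$ in $L_1$.
Inequality \eqref{regular} does not depend on the normalisation of the weight,
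so
\[
 \inf_{g\in\Sm}\int(f-g)^2p\,dx\le\inf_{g\in\Sm}\int(f-g)^2p_j\,dx
 \le\frac1{\kappa^m\binom rm}\int|\nabla_mf|^2p_j\,dx .
\]
Letting $j\to\infty$ proves \eqref{regular} for $f$.

Now let $f$ be general. Choose a closed ball $B$ in the interior of $\Omega$
and a smooth probability density $\rho$ supported in $B$. For $0<s<1/2$ put
\[
 f_s(x)=\int f((1-s)x+sz)\rho(z)\,dz .
\]
By log-concavity, for $z\in B$,
\[
 p((1-s)x+sz)\ge p(x)^{1-s}p(z)^s\ge\frac{\min_Bp}{\sup p}\,p(x).
\]
The substitutions $h\mapsto h((1-s)\,\cdot+sz)$ are therefore uniformly bounded
on $L_2(P)$. They converge strongly to the identity as $s\to0$, since they do
so on continuous functions of compact support. Hence
$\partial_Sf_s=(1-s)^{|S|}(\partial_Sf)_s\to\partial_Sf$ in $L_2(P)$ for
$|S|\le m$.

For $x\in\Omega$ the ball $(1-s)x+sB$ lies in the interior of $\Omega$, so
$f_s$ is smooth near $\Omega$. All its derivatives lie in $L_2(P)$, because
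they can be moved onto $\rho$. Multiplying by cutoff functions, we approximate
$f_s$ and $\nabla_mf_s$ in $L_2(P)$ by a function in $C_c^\infty(\R^n)$ and its
mixed derivatives. Both sides of \eqref{regular} are continuous under these two
approximations.
\end{proof}

Under the scaling $|f|_m^2\le L_m^2/n^m$ of \cite{HP}, we conclude that
\[
 E\big((R_rf)^2\big)\le\frac{L_m^2}{\binom rm(\kappa n)^m}.
\]
Thus the rate $n^{-m}$ persists for any family of distributions with $\kappa$
bounded away from zero.

\subsection{Extensions}
The argument also applies to binary predictors. Identify $x\in\{0,1\}^n$ with
the set $B=\{i:x_i=1\}$, and write $p(B)$ for its probability. For $a\notin B$
put $\partial_af(B)=f(B+a)-f(B)$, and define
\[
 \En_m(f)=\sum_{|S|=m}\ \sum_{B\cap S=\emptyset}p(B\cup S)(\partial_Sf(B))^2 .
\]
Here $L_{2,r-1}$ consists of the polynomials of degree less than $r$. The
assumption is as follows.

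\smallskip\noindent
{\bf (A3)} The support of $p$ is closed under taking subsets. For every $B$ in
the support and all real numbers $(z_a)_{a\notin B}$,
\[
 \sum_{a\ne c}p(B+a+c)z_az_c-\frac{\big(\sum_ap(B+a)z_a\big)^2}{p(B)}
 \le(1-\kappa)\sum_ap(B+a)z_a^2 .
\]

Matrix conditions of this kind were used in \cite{CCCYZ} to prove spectral
gaps, which is the case $m=r=1$ below. The discrete Bochner identity in the
proof is also known; see \cite{BCDP,GJMPPS}.

\begin{theorem}\label{binary}
If {\rm(A3)} holds with $\kappa>0$, then \eqref{main} holds for every $f$ and
all $1\le m\le r\le n$.
\end{theorem}

\begin{proof}
Let an entry $u_S$ be a function of the sets $B$ disjoint from $S$ with
$p(B\cup S)>0$, and give it the weight $p(B\cup S)$. Treat an entry $Z_{a;S}$
in the same way, with $S+a$ in place of $S$. Define $G,J,A,M_t$ by the same
formulas as before. The relations $J^*=(k+1)A$ and $AJ=I$ still hold.

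Fix $S$, and write $q(B)=p(B\cup S)$ and $z_a=Z_{a;S}$. Then
\[
 (G^*Z)_S(B)=\sum_{a\in B}z_a(B-a)
 -\sum_{a\notin B\cup S}\frac{q(B+a)}{q(B)}z_a(B).
\]
Square this, multiply by $q(B)$ and sum over $B$. After a shift of $B$, the
square of the first sum and the cross term contribute
\[
 \sum_{B,a}q(B+a)z_a(B)^2
 +\sum_{B,\,a\ne c}q(B+a+c)\big(z_a(B+c)-2z_a(B)\big)z_c(B+a),
\]
where $a,c\notin B\cup S$. Symmetrising in $a$ and $c$, we find that
$\sum_Bq(B)(G^*Z)_S(B)^2$ equals
\begin{multline*}
 \sum_B\Big[\sum_{a\ne c}q(B+a+c)(\partial_cz_a\,\partial_az_c-z_az_c)\\
 +\sum_aq(B+a)z_a^2+\frac{\big(\sum_aq(B+a)z_a\big)^2}{q(B)}\Big],
\end{multline*}
with all functions evaluated at $B$. By (A3) for the set $B\cup S$, this is at
least
\[
 \sum_{B,\,a\ne c}q(B+a+c)\,\partial_cz_a\,\partial_az_c
 +\kappa\sum_{B,a}q(B+a)z_a^2 .
\]
Now take $Z=M_tG\eta$, sum over $S$, and group the terms of the first sum by
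$B$ and $Q=S+a+c$. Within a group the weight is the constant $p(B\cup Q)$.
Differences commute, so \eqref{dictionary} holds and Theorem \ref{algebra}
gives \eqref{apriori}.

The proofs of Theorems \ref{solve} and \ref{step} now apply in these
finite-dimensional spaces, with $\Sm=L_{2,r-1}$. The only change concerns
$\ker G$. Since the support is closed under subsets, a field in $\ker G$ has
constant entries $c_S$. It therefore equals $\nabla_kg$ for
$g=\sum_{|S|=k}c_S\prod_{i\in S}x_i$. We conclude as in \eqref{regular}.
\end{proof}

\section{Examples\label{examples}}

\subsection{Example 1: coupled variables on the hypercube\label{cube}}
On $[-1,1]^n$ let $p(x)$ be proportional to $\exp(-\frac12x^T\Gamma x-b^Tx)$,
where $\Gamma$ is symmetric with zero diagonal and $b$ is arbitrary. Unless
$\Gamma=0$, this density is not log-concave. Each conditional density is
proportional to $e^{-hx_a}$ for some real $h$. The Neumann problem
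$u''-hu'=-\lambda u$ on $[-1,1]$ has first positive eigenvalue
$(\pi^2+h^2)/4$. So (A1) holds with
\[
 \kappa=\frac{\pi^2}4+\lambda_{\min}(\Gamma),
\]
whenever this number is positive.

The test function $f(x)=\exp(-|x|^2/n)$ of \cite{HP} has
$|f|_m^2\le\binom nm(2/n)^{2m}$, and hence
\[
 E\big((R_mf)^2\big)\le\frac1{m!}\Big(\frac4{\kappa n}\Big)^m .
\]
For instance, if $p$ is proportional to $\exp(-\beta\sum_jx_{2j-1}x_{2j})$ with
$0<|\beta|<\pi^2/4$, then $\kappa=\pi^2/4-|\beta|$ in every even dimension,
while $\norm{dP/dP^\otimes}_\infty$ grows exponentially.

\subsection{Example 2: correlated normal variables}
A centred normal distribution with nonsingular covariance matrix $\Sigma$
satisfies (A2) with $\kappa=1/\sigma$, where $\sigma$ is the largest eigenvalue
of $\Sigma$. So does its conditioning on any convex set with nonempty interior.

Let $x$ consist of $r$ independent copies $x^{(1)},\dots,x^{(r)}$ of such a
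normal vector, and let $e$ be a unit eigenvector for $\sigma$. Put
\[
 f(x)=\prod_{j=1}^r e^Tx^{(j)} .
\]
A function of fewer than $r$ variables misses one of the blocks, so it is
orthogonal to $f$. Thus $E((R_rf)^2)=\sigma^r$, whereas
$\En_m(f)=\binom rm\sigma^{r-m}$. Equality holds in \eqref{main} for every
$m\le r$.

For standard normal variables and $r=m$, the function is $x_1\cdots x_m$ and
$|f|_m=1$. The value $\gamma=0.516$ given in \cite{HP} for this case must
therefore be replaced by $1$.

\subsection{Example 3: binary variables with exclusions}
Take a graph on $\{1,\dots,n\}$ whose adjacency matrix $\Gamma$ has least
eigenvalue $-\alpha$. Let $p(B)$ be proportional to $\lambda^{|B|}$ if $B$
contains no edge, and zero otherwise. In (A3) only the vertices which can be
added to $B$ matter. For $z$ supported on these, the left side is
$-p(B)\lambda^2(|z|^2+z^T\Gamma z)$ and the right side is
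$(1-\kappa)p(B)\lambda|z|^2$. Theorem \ref{binary} therefore applies with
$\kappa=1-\lambda(\alpha-1)$, whenever this is positive. For the graph with no
edges, $\kappa=1+\lambda$ and $f=\prod_{i\le r}(x_i-E(x_i))$ gives equality.

\subsection{The best constant for the supremum seminorm}
Let $P$ be uniform on $[-1,1]^n$, so that $\kappa=\pi^2/4$. One might expect a
better constant when $\En_m(f)$ is replaced by the larger quantity $|f|_m^2$.
We show that for each fixed $m$, no constant smaller than $\kappa^{-m}$ is
valid in all dimensions.

The function $\phi(t)=\sqrt2\sin(\pi t/2)$ has mean $0$ and variance $1$, and
$E(\phi'^2)=\kappa$. Put
\[
 s=\frac1{\sqrt n}\sum_i\phi(x_i),\qquad
 b=|\nabla s|^2=\frac1n\sum_i\phi'(x_i)^2 .
\]
Choose $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ near $0$.
For $0<\e<1$ let
\[
 \Theta(t)=\frac{t^m}{m!}\,\psi\big(\e\log(1+t^2)\big),\qquad
 f=\Theta(s)\,\psi\Big(\frac{b-\kappa}\e\Big).
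\]
For $j\ge1$, the $j$th derivative of $\psi(\e\log(1+t^2))$ is
$O(\e(1+|t|)^{-j})$. So $\Theta$ has compact support and
$\sup|\Theta^{(m)}|\le1+O(\e)$. Both $s$ and $b$ are sums of functions of one
variable, with $\partial_is=O(n^{-1/2})$ and $\partial_ib=O(n^{-1})$. Hence,
uniformly in $x$ and in $|S|=m$,
\[
 \partial_Sf=\Theta^{(m)}(s)\,\psi\Big(\frac{b-\kappa}\e\Big)
 \prod_{i\in S}\partial_is+O_\e\big(n^{-(m+1)/2}\big).
\]
Now $\sum_{|S|=m}\prod_{i\in S}(\partial_is)^2\le b^m/m!$, and the main term
vanishes unless $b\le\kappa+\e$. It follows that
\[
 \limsup_{n\to\infty}|f|_m^2\le(1+O(\e))\frac{\kappa^m}{m!}.
\]

Every moment of $s$ is bounded uniformly in $n$, and $b\to\kappa$ in
probability. Therefore $\limsup_n\norm{f-s^m/m!}$ tends to $0$ with $\e$.
Expanding the power gives
\[
 R_m\Big(\frac{s^m}{m!}\Big)=n^{-m/2}\sum_{|S|=m}\prod_{i\in S}\phi(x_i),
\]
whose mean square is $\binom nmn^{-m}\to1/m!$. Let $n\to\infty$ and then
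$\e\to0$. Since $R_m$ is a contraction, these facts and Theorem \ref{error}
give
\[
 \sup_n\ \sup_{0<|f|_m<\infty}\frac{E((R_mf)^2)}{|f|_m^2}
 =\Big(\frac4{\pi^2}\Big)^m .
\]
As $4/\pi^2>1/3$, the bound with $\gamma=1/3$ stated in \cite{HP} fails for
large $n$. The order $n^{-m}$ found there is unaffected.

\section{Conclusion}

For weakly coupled and for strongly log-concave predictors, the error of the
best additive approximation obeys the same sharp bound in terms of mixed
derivatives as it does for independent predictors. Dependence enters only
through the constant $\kappa$, and the same holds for binary predictors under
(A3). These assumptions are sufficient conditions, and they do not cover every
distribution equivalent to the product of its marginals. The results concern
the approximation error; the further error of estimating the additive model
from data is not addressed.

\end{document}
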